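# WHEN CLASS BIASES SUFFICE, HOW LARGE MUST THEY BE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A predictor that adapts to each domain only through class biases has few domain-specific parameters, but they need not be small. We determine how large they must be to come within $\varepsilon$ of the best log-loss in this family, in the worst case over distributions with $C$ classes and $K$ domains. Let $m=\min(C,K)$ and $n=\max(C,K)$, and fix $0<\varepsilon<\log 2$. For $m=2$, the answer is exactly $2(n-1)\log\frac1{e^\varepsilon-1}$. For $m=3$, it is exponential in $n$. As $m\to\infty$, it is $m^{(1/2+o(1))CK}$. By contrast, logarithmic biases always suffice to approach canonical prior correction. As a consequence, a smaller predictor family can be exponentially harder to recover. On a three-class problem where both families have infimal risk zero, local SGD trains per-domain heads in nearly linearly many rounds, whereas bias-only adaptation needs exponentially many steps to gain a constant over ignoring the domain. We also determine, to first order in the exponent, the integer weights needed to preserve all optimal assignments of a matrix.

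## 1 INTRODUCTION

Class-bias adjustment is a light way to use a domain label (Saerens et al., 2002; Menon et al., 2021). Anonymous (2027) places it in the middle of a hierarchy for multi-domain federated learning. Given a representation $Z$ and a context $D$, a *shared* predictor ignores $D$, a *prior-aware* predictor has the form $\mathrm{softmax}(s(z)+b_d)$, and a *full domain-aware* predictor is unrestricted. That work assesses the middle level through one reference predictor, the canonical prior correction, and notes that other members of the family may do better. It trains the biases by ridge-regularized local SGD.

A ridge penalty and a finite number of steps both limit how large the biases can become. This raises a question that parameter counting does not address: how large must the biases be before the prior-aware family delivers its full statistical value?

Large biases might seem useless, because softmax saturates. However, a bias can be cancelled by the shared score at one input and left uncancelled at another. Comparisons made at different inputs can therefore compound. We determine the extent of this compounding. Our contributions are:

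1. We prove a pointwise compression theorem. Every prior-aware predictor can be replaced by one with bounded biases at a small cost on every example. The bound is exactly optimal when there are two classes or two contexts.
2. We show that the required size is $m^{(1/2+o(1))CK}$, including the constant in the exponent. The same rate governs the integer weights that preserve the optimal assignment of every square submatrix.
3. We give an exponential separation in which local SGD recovers full domain-aware heads quickly and prior-aware heads slowly, although the two families have the same infimal risk.

## 2 RELATED WORK

**Prior correction and log-linear models.** For finite $Z$, the prior-aware family is the conditional form of the no-three-way-interaction model (Bartlett, 1935). Its likelihood need not have a finite maximizer (Fienberg & Rinaldo, 2012), and three-way transportation polytopes with one side of length three already represent all rational polytopes (De Loera & Onn, 2006). Straszak & Vishnoi (2019) use polyhedral geometry to bound near-optimal parameters of maximum-entropy problems. For array scaling, which fixes one-way margins, Franks & Reichenbach (2021) prove an exponential lower bound at exponentially small tolerance. Our bounds hold at constant tolerance, allow arbitrary $Z$, and restrict only the biases.

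**Weights that preserve combinatorial optima.** Threshold gates on $k$ inputs can require weights $k^{(1/2+o(1))k}$, matching the classical determinant bound (Håstad, 1994; Alon & Vũ, 1997). We use the ill-conditioned matrices of Alon and Vũ as a component. Bernstein et al. (2024) show that preserving shortest paths can require an exponential aspect ratio. Wang & Wein (2026) obtain exponential integer weights on three-layer graphs with three middle vertices.

The closest result is due to Lin (2027). Preserving shortest paths from $p$ roots in an $n$-vertex graph takes polynomial weights for $p\le2$ and weights $2^{\Theta(pn)}$ for $p\ge3$. A threshold between two and three is thus known for shortest paths, and our three-class example uses the same mechanism of three linearly dependent differences. Lin also uses quadratic costs to isolate gadgets. Those comparisons have bounded length, and by Hadamard's inequality such comparisons cannot force more than $2^{O(CK)}$ in our problem. Reaching $m^{CK/2}$ requires long comparisons involving almost every entry. Allamigeon et al. (2026) count the patterns of optimal assignments, whereas we bound the weights that realize them.

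**Federated optimization.** Local-SGD guarantees typically depend on the distance to a comparator or on a ridge parameter (Khaled et al., 2020; Anonymous, 2027). We show that every good prior-aware comparator can be exponentially far away, even with identical clients.

## 3 BIAS-BUDGET FRAMEWORK

### 3.1 Problem Setting and Bias Size

Let $(Z,Y,D)\sim P$, with $Y\in[C]$, $D\in[K]$ and $C,K\ge2$. Logarithms are natural, and $\phi(t):=\log(1+e^{-t})$. For a measurable score $s$ and a matrix $b\in\mathbb R^{K\times C}$, put

$$h_{s,b}(y\mid z,d):=\mathrm{softmax}(s(z)+b_d)_y,\qquad R_{\log}(h):=\mathbb E_P[-\log h(Y\mid Z,D)].$$

Adding a constant to a row of $b$ has no effect, and a constant added to a column can be absorbed into $s$. We therefore measure $b$ by the seminorm

$$\|b\|:=\max_{d,d',y,y'}|b_{dy}-b_{dy'}-b_{d'y}+b_{d'y'}|.$$

This is the predictor's largest log odds ratio between contexts. It is at most four times the largest absolute entry. If $b$ is *normalized* by row and column shifts to have zero first row and column, every entry is at most $\|b\|$ in absolute value.

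**Definition 1 (Bias budget).** Let

$$R_{\rm PA}(B):=\inf_{s,\ \|b\|\le B}R_{\log}(h_{s,b}),\qquad R^\star_{\rm PA}:=\inf_{B\ge0}R_{\rm PA}(B).$$

The worst-case cost of the restriction and the budget for tolerance $\varepsilon$ are

$$\Gamma_{C,K}(B):=\sup_P\,[R_{\rm PA}(B)-R^\star_{\rm PA}],\qquad B_{C,K}(\varepsilon):=\inf\{B:\Gamma_{C,K}(B)\le\varepsilon\}.$$

The curve $R_{\rm PA}(B)$ starts at the shared Bayes risk $R^\star_{\rm Sh}=H(Y\mid Z)$. It is bounded below by the domain-aware Bayes risk $R^\star_{\rm Dom}=H(Y\mid Z,D)$.

### 3.2 Upper Controls

The canonical reference of Anonymous (2027) is $q^\dagger_{\rm PA}(y\mid z,d)\propto p(y\mid z)p(y\mid d)/p(y)$, with residual $J_{\rm PA}=R_{\log}(q^\dagger_{\rm PA})-R^\star_{\rm Dom}$.

**Proposition 2 (The canonical reference needs only logarithmic biases).** *For every $P$ and $0<\varepsilon\le1$,*

$$R_{\rm PA}\big(2\log(1+4C^2/\varepsilon^2)\big)\le R^\star_{\rm Dom}+J_{\rm PA}+\varepsilon.$$

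In particular, small biases suffice under pure label shift, where $J_{\rm PA}=0$. The next result covers the whole family.

**Theorem 3 (Pointwise compression).** *Let $\bar\Lambda:=2(n-1)$ if $m=2$, and $\bar\Lambda:=(2m)^{CK/2}$ otherwise. For every $b$ and $\tau\ge0$, there is $b'$ with $\|b'\|\le\bar\Lambda\tau$ and the following property. For every score $s$ there is a score $s'$ such that*

$$h_{s',b'}(y\mid z,d)\ge\frac{h_{s,b}(y\mid z,d)}{1+(m-1)e^{-\tau}}\qquad\text{for all }z,d,y.\tag{1}$$

Neither $b'$ nor $s'$ depends on the data distribution. Both results are proved in Appendix A.

### 3.3 Matching Lower Bounds

Let $\psi=1.3247\ldots$ be the real root of $\psi^5=\psi^4+1$. Every $o(1)$ in an exponent refers to $m\to\infty$, uniformly in $n\ge m$.

**Theorem 4 (Hard distributions).** *In each of the following cases, there is a distribution with at most $mCK$ atoms such that*

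$$R^\star_{\rm PA}=R^\star_{\rm Dom}=0,\qquad R_{\rm PA}(B)\ge\phi(B/\Lambda)\quad\text{for all }B\ge0.\tag{2}$$

*(a) $m=2$ and $\Lambda=2(n-1)$.*

*(b) $m\ge3$ and $\Lambda=\psi^n$. Here there are $4(n-1)$ atoms, and $R^\star_{\rm Sh}=\log2$.*

*(c) $m\to\infty$ and $\Lambda=m^{(1/2-o(1))CK}$.*

Appendix B gives the constructions. Each value of $Z$ asks one matching of contexts to classes to outweigh another. For (c), we find long comparisons whose outcomes can be prescribed without interference from other matchings. They encode a sequence of ill-conditioned linear systems that uses a $1-o(1)$ fraction of the biases.

**Theorem 5 (Sharp bias budgets).** *Let $0<\varepsilon<\log2$. If $m=2$, then*

$$\Gamma_{C,K}(B)=\log\big(1+e^{-B/(2(n-1))}\big),\qquad B_{C,K}(\varepsilon)=2(n-1)\log\frac1{e^\varepsilon-1}.$$

*If $m\ge3$, then*

$$\max\{\psi^n,\ m^{(1/2-o(1))CK}\}\log\frac1{e^\varepsilon-1}\ \le\ B_{C,K}(\varepsilon)\ \le\ (2m)^{CK/2}\log\frac{m-1}{e^\varepsilon-1}.$$

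*In particular, $B_{C,K}(\varepsilon)=m^{(1/2+o(1))CK}$ for fixed $\varepsilon$.*

This follows by inverting the bounds $\phi(B/\Lambda)\le\Gamma_{C,K}(B)\le\log(1+(m-1)e^{-B/\bar\Lambda})$ from Theorems 3 and 4. Large budgets require neither very rare examples nor a lack of overlap between contexts.

**Proposition 6 (Small datasets and full overlap).** *Consider a distribution from Theorem 4 with $A$ atoms.*

*(a) There is a dataset of at most $2A$ equally weighted examples with $R^\star_{\rm PA}=0$ and $R_{\rm PA}(B)\ge\frac12\phi(B/\Lambda)$.*

*(b) There is a distribution with $D$ uniform and independent of $Z$, with $R^\star_{\rm PA}=0$ and $R_{\rm PA}(B)\ge\frac2K\phi(B/\Lambda)$.*

Thus three contexts with identical feature distributions can require biases exponential in $C$ at constant tolerance.

The construction also answers a combinatorial question. Call a matrix *generic* if each square submatrix has a unique maximum-weight perfect matching. These matchings encode the regular triangulation that the matrix induces on a product of two simplices (see Allamigeon et al., 2026).

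**Corollary 7 (Integer weights for optimal assignments).** *Let $H_{C,K}$ be the least $H$ such that every generic $K\times C$ matrix has the same optimal matchings as some generic integer matrix with entries in $[-H,H]$. Then $H_{C,K}=m^{(1/2+o(1))CK}$.*

For $n\times n$ matrices, this is $(\frac12+o(1))n^2\log_2n$ bits per weight, compared with $\Theta(n^2)$ for shortest paths (Lin, 2027).

## 4 FEDERATED RECOVERABILITY

**Setting and conditions.** Take the distribution of Theorem 4(b) with $C=3$ and $K\ge3$, and encode $Z$ as a one-hot vector. We compare the affine heads

$$h_{{\rm PA},\theta}=\mathrm{softmax}(Wz+w_0+b_d),\qquad h_{{\rm Dom},\theta}=\mathrm{softmax}(W_dz+b_d).$$

Every score on one-hot inputs is affine, so both families have infimal risk zero.

Split $P=\sum_u\omega_uP_u$ among clients arbitrarily. Starting from zero, run $T$ rounds of full-participation local SGD with averaging weights $\omega_u$. Each round has $E$ local steps of size $\gamma$ on fresh minibatches. The ridge penalty is $\frac\lambda2\|\theta\|_2^2$, where $\lambda\ge0$ and $\gamma(1+\lambda)\le\frac12$. Write $\theta_t$ for the server iterates and $\bar\theta:=\frac1T\sum_{t<T}\theta_t$.

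**Theorem 8 (Reversal of recoverability).** *For the prior-aware head, every $\theta\in\{\theta_0,\dots,\theta_T,\bar\theta\}$ satisfies, on every run,*

$$R_{\log}(h_{{\rm PA},\theta})\ge R^\star_{\rm Sh}-\psi^{-K}\min\{\gamma ET,\,1/\lambda\}.\tag{3}$$

*For the domain-aware head,*

$$\mathbb E\,R_{\log}(h_{{\rm Dom},\bar\theta})\le\frac4T+4K\log^2(ET)\Big(\frac1{\gamma T}+\lambda E\Big).\tag{4}$$

For example, take $K=100$, $E=1$, $\gamma=\frac12$, $\lambda=0$ and $T=10^8$. The domain-aware head has expected risk below $0.003$. The prior-aware head gains less than $10^{-4}$ over the shared risk $\log2$. Any valid certificate at tolerance $0.69$ must then abstain on it, although its family is exactly sufficient.

The lower bound concerns the distance travelled in parameter space. It does not exclude fast training by reparametrization or by methods with rapidly growing steps. Appendix C proves Proposition 6, Corollary 7 and Theorem 8.

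## 5 CONCLUSION

Logarithmic biases suffice to approach canonical prior correction. Approaching the best prior-aware predictor takes linear biases with two classes or two contexts, exponential biases with three, and biases of size $m^{(1/2+o(1))CK}$ as both numbers grow. A family with fewer domain-specific parameters can therefore be much slower to train. These are worst-case results, and we make no claim about benchmark data. The exact exponential base for $m=3$ and tolerances $\varepsilon\ge\log2$ remain open.

## REPRODUCIBILITY STATEMENT

There are no experiments. Apart from textbook facts, the only external result used in the proofs is the Alon–Vũ theorem, stated in Appendix B.3.

## A PROOFS OF THE UPPER CONTROLS

View the entries of $b$ as edges of the complete bipartite graph between contexts (rows) and classes (columns). A *cycle of order $k$*, with $2\le k\le m$, is a simple cycle of length $2k$ whose edges are assigned alternately to matchings $M^+$ and $M^-$. We identify it with the functional

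$$c(b):=\sum_{M^+}b_{dy}-\sum_{M^-}b_{dy}.$$

Then $-c$ is also a cycle, and $c(b)$ is unchanged by row and column shifts.

We use the standard criterion for difference constraints. A finite system $x_j-x_i\le w_{ij}$ is feasible if every simple directed cycle has nonnegative total weight. Shortest-path distances from an added source then give a solution that is continuous in the weights.

### A.1 Proof of Proposition 2

Let $r_y(z):=p(y\mid z)/p(y)$, with $r_y:=0$ if $p(y)=0$. Set

$$\delta:=(\varepsilon/2C)^2,\qquad s_y:=\log(r_y+\delta),\qquad b_{dy}:=\log(p(y\mid d)+\delta).$$

Then $\|b\|\le2\log(1+1/\delta)$.

The normalizer of $q^\dagger_{\rm PA}$ is $S=\sum_yr_y(Z)p(y\mid D)$. That of $h_{s,b}$ is $S+\delta G$, where $G=\sum_yr_y(Z)+1+C\delta$. The numerators have only increased. Since $\log(1+x)\le\sqrt x$, the additional loss is almost surely at most

$$\log(1+\delta G/S)\le\sqrt{\frac{\delta G}{r_Y(Z)\,p(Y\mid D)}}.$$

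Conditioning on $Z$ gives $\mathbb E[G/r_Y(Z)]\le\mathbb EG\le4C$. Also $\mathbb E[1/p(Y\mid D)]\le C$. By Cauchy–Schwarz, the additional risk is at most $2C\sqrt\delta=\varepsilon$. ∎

### A.2 Proof of Theorem 3

**Lemma 9 (Cycle criterion).** *Suppose that*

$$c(b')\ge\min\{c(b),m\tau\}\quad\text{for every cycle }c.\tag{5}$$

*Then for every $s$ there is a measurable $s'$ satisfying (1).*

*Proof.* Fix $z$ and put $l_{dy}:=\log h_{s,b}(y\mid z,d)$, so that $c(l)=c(b)$ for all cycles. Let $\nu_y:=0$ if $C\le K$, and $\nu_y:=\max_dl_{dy}$ otherwise. In both cases $l_{dy}\le\nu_y$. Define $\bar l_{dy}:=\max\{l_{dy},\nu_y-\tau\}$. We seek $\alpha,\beta$ with

$$l_{dy}\le b'_{dy}+\alpha_d-\beta_y\le\bar l_{dy}\qquad\text{for all }d,y.\tag{6}$$

These are difference constraints. A directed cycle of length two has weight $\bar l_{dy}-l_{dy}\ge0$. A longer one corresponds to a cycle $c$ and has weight

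$$c(b')-\Big(\sum_{M^+}l_{dy}-\sum_{M^-}\bar l_{dy}\Big).$$

The expression in parentheses is at most $c(l)=c(b)$. It is also at most $\sum_{M^+}\nu_y-\sum_{M^-}(\nu_y-\tau)\le m\tau$, because the two matchings cover the same columns. By (5), the system has a solution, which can be chosen continuously in $l$.

Next we show that, in each row $d$,

$$\sum_ye^{\bar l_{dy}}\le1+(m-1)e^{-\tau}.\tag{7}$$

Call an entry *raised* if $\bar l_{dy}>l_{dy}$. The other entries contribute at most $1$ in total.

If $C\le K$, each raised entry contributes $e^{-\tau}$. Either at most $C-1$ entries are raised, or the whole sum is $Ce^{-\tau}\le1+(C-1)e^{-\tau}$.

If $K<C$ and $(d,y)$ is raised, then $\nu_y$ is attained in another row. Hence $e^{\bar l_{dy}}\le e^{-\tau}\sum_{d'\ne d}e^{l_{d'y}}$. Summing over $y$ bounds the raised contribution by $(K-1)e^{-\tau}$.

Finally, set $s'(z):=-\beta$. Softmax ignores $\alpha_d$, so (6) and (7) give (1). ∎

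It remains to find a small $b'$ satisfying (5). This task is symmetric under transposition.

**The case $m=2$.** Assume $C=2$. The cycles are the differences $t_d-t_{d'}$, where $t_d=b_{d1}-b_{d2}$. Sort the $t_d$, and shorten every consecutive gap larger than $2\tau$ to $2\tau$. A positive difference is either unchanged or still at least $2\tau$. A nonpositive difference cannot decrease. Thus (5) holds, and $\|b'\|\le2(n-1)\tau$.

**The general case.** Let $X$ be the space of normalized matrices, of dimension $N=(C-1)(K-1)$, and assume $b\in X$. Define $Q\subseteq X$ by the constraints

$$c(x)=c(b)\ \text{ if }|c(b)|\le m\tau,\qquad c(x)\ge m\tau\ \text{ if }c(b)>m\tau.$$

This polyhedron contains $b$. It contains no line, since every coordinate on $X$ is a cycle of order two. By the Minkowski–Weyl theorem, $b=b'+r$, where $b'$ is a convex combination of vertices and $r$ is in the recession cone.

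If $|c(b)|\le m\tau$, then $c(b')=c(b)$. If $c(b)>m\tau$, then $c(r)\ge0$, so $m\tau\le c(b')\le c(b)$. This gives (5) for both $c$ and $-c$.

Each vertex solves $Fx=v$, where $F$ is an invertible integer $N\times N$ matrix with rows of Euclidean norm at most $\sqrt{2m}$, and $|v_i|\le m\tau$. Hadamard's inequality bounds each cofactor by $(2m)^{(N-1)/2}$. Cramer's rule then gives

$$\|b'\|\le4mN(2m)^{(N-1)/2}\,\tau.$$

With $t=(C+K-2)/2\ge1$, we have $2N\le2t^2\le4^t\le(2m)^t$. Hence $4mN\le(2m)^{(C+K)/2}$. Since $N-1+C+K=CK$, it follows that $\|b'\|\le(2m)^{CK/2}\tau$. ∎

## B PROOF OF THEOREM 4

### B.1 From Cycles to Distributions

A matrix *supports* a cycle if $M^+$ is its unique maximum-weight perfect matching on the rows and columns of that cycle. For order two, this just means that the cycle has positive value.

**Lemma 10 (Transfer to log-loss).** *Suppose that one matrix $b^*$ supports cycles $c_j$ of orders $k_j$, and that $\mu_j>0$ satisfy*

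$$\sum_j\mu_jc_j(b)\le\|b\|\quad\text{for all }b.\tag{8}$$

*Put $\Lambda:=\sum_j\mu_jk_j$. Give mass $\mu_j/\Lambda$ to $(Z,D,Y)=(j,d,y)$ for each $(d,y)\in M_j^+$. This distribution satisfies (2).*

*Proof.* For $(d,y)\in M_j^+$, let $(d,y')$ be the edge of $M_j^-$ in the same row. Keeping only these two classes in the softmax denominator gives

$$-\log h_{s,b}(y\mid j,d)\ge\phi\big(s_y(j)+b_{dy}-s_{y'}(j)-b_{dy'}\big).$$

For fixed $j$, the arguments of $\phi$ sum to $c_j(b)$, since the scores cancel. As $\phi$ is convex and decreasing, Jensen's inequality and (8) give $R_{\log}(h_{s,b})\ge\phi(\|b\|/\Lambda)$.

To see that $R^\star_{\rm PA}=0$, fix $j$. For each $(d,y)\in M_j^+$ and each other column $y'$ of $c_j$, require

$$s_{y'}-s_y\le b^*_{dy}-b^*_{dy'}-\delta.$$

At $\delta=0$, the weight of any simple directed cycle is the advantage of $M_j^+$ over another perfect matching, which is positive. So the system is feasible for some $\delta>0$. Give the remaining classes sufficiently negative scores, and call the result $s^*(j)$. At every atom, the label uniquely maximizes $s^*(j)+b_d^*$. Hence $R_{\log}(h_{ts^*,tb^*})\to0$ as $t\to\infty$. ∎

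The hypotheses of Lemma 10 are preserved by transposition and by adding unused rows or columns. Its conclusion remains true if $\Lambda$ in (2) is decreased. Each construction below uses at most $CK$ cycles, and hence at most $mCK$ atoms.

### B.2 Two and Three Classes

**Part (a).** Take two columns and $n$ rows, with $t_d=b_{d1}-b_{d2}$. Use the $n-1$ cycles $t_{d+1}-t_d$, each with multiplier one. A matrix with $t_d=d$ supports them, and their sum is $t_n-t_1\le\|b\|$. Thus $\Lambda=2(n-1)$.

**Part (b).** Take rows $0,\dots,n-1$ and three columns indexed modulo $3$. For $i\in\mathbb Z$, define the functional

$$g_i(d):=(-1)^i\,(b_{d,i}-b_{d,i+1}-b_{0,i}+b_{0,i+1}).$$

The indices $i,i-1,i-5$ cover all residues modulo $3$, and the last two have the opposite parity to $i$. Therefore $g_i=g_{i-1}+g_{i-5}$.

Put $f_i:=g_i(\max\{i,0\})$ for $i\le n-1$, so that $f_i=0$ for $i\le0$. For $1\le d\le n-1$, let

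$$c'_d:=g_{d-1}(d)-f_{d-1},\qquad c''_d:=g_{d-5}(d)-f_{d-5}.$$

Each is a cycle of order two comparing row $d$ with an earlier row. The two are linearly independent as functions of row $d$. We can thus choose the rows of $b^*$ in order so that all these cycles have value $1$. Moreover,

$$c'_d+c''_d=f_d-f_{d-1}-f_{d-5}.$$

Define $a_j=0$ for $j<0$, $a_0=1$, and $a_j=a_{j-1}+a_{j-5}$ for $j\ge1$. Telescoping gives

$$\sum_{d=1}^{n-1}a_{n-1-d}\,(c'_d+c''_d)=f_{n-1}\le\|b\|.$$

We have $a_0=\dots=a_4=1$, and by induction $a_j\ge\psi^{j-4}$ for $j\ge0$. Lemma 10 applies with

$$\Lambda=4\sum_{j=0}^{n-2}a_j=4(a_{n+3}-1)\ge2a_{n+3}\ge\psi^n.$$

There are $4(n-1)$ atoms. Given $Z$, the label is uniform on two classes, so $R^\star_{\rm Sh}=\log2$.

### B.3 The Sharp Exponent

We use the following result.

**Theorem (Alon & Vũ, 1997).** *The largest absolute value of an entry of $A^{-1}$, over all invertible $A\in\{0,1\}^{k\times k}$, is $k^{(1/2+o(1))k}$ as $k\to\infty$.*

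Say that $b^0$ *exposes* a cycle if its maximum-weight perfect matchings on the rows and columns of that cycle are exactly $M^+$ and $M^-$.

**Lemma 11 (Free orientation).** *Suppose that $b^0$ exposes linearly independent cycles $c_j$, and that real numbers $\mu_j$, not all zero, satisfy (8). Then (2) holds for some distribution with $\Lambda\ge2\max_j|\mu_j|$.*

*Proof.* Discard zero terms, and replace $(\mu_j,c_j)$ by $(-\mu_j,-c_j)$ whenever $\mu_j<0$. By independence, there is $x$ with $c_j(x)=1$ for all $j$. For large $t$, the matrix $tb^0+x$ supports every $c_j$. Apply Lemma 10. ∎

**Step 1: the base matrix.** Set

$$w:=\lceil\log m\rceil,\qquad U:=\Big\lfloor\frac{K-1}{w+4}\Big\rfloor,\qquad V:=\Big\lfloor\frac{C-1}{w+4}\Big\rfloor.$$

We assign levels and colours to rows and columns. For each $u\in[U]$ and each $v\in[V]$, use the following vertices.

| Side | Level | Red vertices | Blue vertices |
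|---|---|---|---|
| rows | $2u$ | $d_{u,0},d_{u,1},\dots,d_{u,w}$ | one |
| rows | $2u+1$ | $\hat d_u$ | one |
| columns | $2v-1$ | $\hat y_v$ | one |
| columns | $2v$ | $y_{v,0},y_{v,1},\dots,y_{v,w}$ | one |

Add an uncoloured row $d_\circ$ at level $0$ and an uncoloured column $y_\circ$ at level $2V+1$. This uses at most $K$ rows and $C$ columns. Define

$$b^0_{dy}:=\mathrm{level}(d)\cdot\mathrm{level}(y)-\mathbf 1[\text{one of }d,y\text{ is red and the other is blue}].$$

A *data entry* is a pair $(d_{u,i},y_{v,j})$ with $i,j\ge1$. Its *cell* is $(u,v)$. There are $w^2UV=(1-o(1))CK$ data entries. A *chain* is a nonempty set of data entries that can be listed so that their cells increase strictly in both coordinates.

**Step 2: every chain gives an exposed cycle.** Let $S$ be a chain with entries $(d_{u_t,i_t},y_{v_t,j_t})$, for $1\le t\le\ell$. Start at $d_\circ$, visit

$$\hat y_{v_t},\quad d_{u_t,i_t},\quad y_{v_t,j_t},\quad \hat d_{u_t}\qquad(t=1,\dots,\ell),$$

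and continue to $y_\circ$. Return to $d_\circ$ through the blue vertices of the same levels, in reverse order. This is a simple cycle. The entries of $S$ are its edges numbered $3,7,11,\dots$, so we can orient it to put all of them in $M^+$. Call it $c_S$. Let $c_S^0$ be the same cycle with every $i_t$ and $j_t$ replaced by $0$.

We claim that $b^0$ exposes $c_S$ and $c_S^0$. The argument uses the staircase potentials of a Monge matrix (Hoffman, 1963). Along the outward path, the levels alternate as $\pi_0,\kappa_0,\pi_1,\kappa_1,\dots,\pi_{2\ell},\kappa_{2\ell}$. Since $S$ is a chain, the row levels $\pi_i$ and the column levels $\kappa_j$ are each strictly increasing. Put

$$\alpha_0:=0,\qquad\alpha_{i+1}:=\alpha_i+\kappa_i(\pi_{i+1}-\pi_i),\qquad\beta_j:=\max_i(\pi_i\kappa_j-\alpha_i).$$

When $i$ increases by one, $\pi_i\kappa_j-\alpha_i$ changes by $(\pi_{i+1}-\pi_i)(\kappa_j-\kappa_i)$. This is positive for $i<j$, zero for $i=j$, and negative for $i>j$. Hence $\pi_i\kappa_j\le\alpha_i+\beta_j$, with equality exactly when $i\in\{j,j+1\}$.

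For a row $d$ and a column $y$ of the cycle at levels $\pi_i$ and $\kappa_j$, it follows that $b^0_{dy}\le\alpha_i+\beta_j$. Equality holds exactly when the levels are consecutive on the path and the pair is not red–blue. These pairs are precisely the edges of the cycle. A cycle has exactly two perfect matchings, which proves the claim.

**Step 3: chains encode sums.** For a data entry $e=(d_{u,i},y_{v,j})$, define

$$\begin{aligned}\xi_e(x):={}&x(d_{u,i},y_{v,j})-x(d_{u,i},\hat y_v)-x(\hat d_u,y_{v,j})\\&-x(d_{u,0},y_{v,0})+x(d_{u,0},\hat y_v)+x(\hat d_u,y_{v,0}).\end{aligned}$$

All other edges of $c_S$ and $c_S^0$ coincide, so

$$c_S-c_S^0=\sum_{e\in S}\xi_e.\tag{9}$$

In particular, $\xi_e$ is invariant under row and column shifts. Normalizing $x$ gives $|\xi_e(x)|\le6\|x\|$. Also, since $c_S^0$ contains no data entry,

$$x\text{ vanishes off the data entries}\quad\Longrightarrow\quad c_S^0(x)=0\ \text{ and }\ \xi_e(x)=x_e.\tag{10}$$

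**Step 4: packing chains.** Let $k:=\lfloor m/w^2\rfloor$, $U_0:=\lceil U/\sqrt k\rceil$ and $V_0:=\lceil V/\sqrt k\rceil$. Call a data entry a *relay* if its cell satisfies $u\le U_0$ and $v\le V_0$.

In the rectangle of cells with $u>U_0$ and $v>V_0$, cut each diagonal $u-v=\text{const}$ into runs of $k$ consecutive cells. Discard the fewer than $k$ cells left on each diagonal. A run and a pair $(i,j)\in[w]^2$ determine $k$ data entries, which we call a *block*. Blocks are pairwise disjoint, and any block together with any one relay is a chain.

The number $J$ of blocks satisfies

$$w^2\Big(\frac{(U-U_0)(V-V_0)}k-U-V\Big)\le J<\frac{w^2UV}k\le w^2U_0V_0.$$

Since $k\to\infty$ and $k=o(\min\{U,V\})$, we get $J=(1-o(1))CK/k$. The right-hand side is the number of relays, so we can choose distinct relays $\rho_0,\dots,\rho_J$.

**Step 5: amplification.** By the Alon–Vũ theorem, there is an invertible $A\in\{0,1\}^{k\times k}$ with an inverse entry $\chi=(A^{-1})_{pq}$ of absolute value $k^{(1/2+o(1))k}$. Let $\xi^{(t)}$ be the vector of the $\xi_e$ in block $t$, and let $\mathbf e_q$ be the $q$th unit vector. Consider the equations

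$$A\xi^{(t)}+\xi_{\rho_{t-1}}\mathbf e_q=0,\qquad \xi^{(t)}_p+\xi_{\rho_t}=0\qquad(t=1,\dots,J).\tag{11}$$

They force $\xi_{\rho_t}=\chi\,\xi_{\rho_{t-1}}$. Treating the $\xi_e$ as unknowns and solving block by block gives a solution with $\xi_{\rho_0}=1$.

Each scalar equation in (11) has the form $\sum_{e\in S}\xi_e=0$ for a chain $S$. Let $\mathcal E$ consist of $c_S$ and $c_S^0$ for all these chains, together with $c^0_{\{\rho_0\}}$. Let $\mathcal N$ be the common kernel of $\mathcal E$, and put $c_*:=c_{\{\rho_0\}}$.

By (9), every $x\in\mathcal N$ satisfies (11) and $\xi_{\rho_0}(x)=c_*(x)$. Thus $\xi_{\rho_J}-\chi^Jc_*$ vanishes on $\mathcal N$, and so lies in the span of $\mathcal E$.

On the other hand, place the solution with $\xi_{\rho_0}=1$ on the data entries, with zeros elsewhere. By (9) and (10), this gives $x\in\mathcal N$ with $c_*(x)=1$. Hence $c_*$ is not in the span of $\mathcal E$.

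Choose a basis $c_1,\dots,c_r$ of that span from $\mathcal E$. For suitable real $\mu_j$,

$$\frac{\chi^J}6\,c_*+\sum_{j=1}^r\mu_jc_j=\frac{\xi_{\rho_J}}6.$$

The cycles on the left are linearly independent and exposed by $b^0$. The value of the right side at any $b$ is at most $\|b\|$. Lemma 11 gives $\Lambda\ge|\chi|^J/3$. Since $\log k=(1-o(1))\log m$,

$$\log\Lambda\ge\big(\tfrac12-o(1)\big)Jk\log k=\big(\tfrac12-o(1)\big)CK\log m.$$

All error terms are bounded in terms of $m$ alone. This proves part (c). ∎

## C PROOFS OF THE CONSEQUENCES

### C.1 Proof of Proposition 6

Log-loss is nonnegative. So if $P'\ge\eta P$ as measures, every predictor's risk under $P'$ is at least $\eta$ times its risk under $P$.

(a) Include $\lceil AP(a)\rceil$ copies of each atom $a$. There are at most $2A$ examples, and their empirical law is at least $P/2$. The support is unchanged, so the infimal risk is still zero.

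(b) Perturb the scores $s^*$ from Lemma 10 so that $s^*(j)+b_d^*$ has a unique maximizer for every $(j,d)$, without changing the maximizers at the atoms. Keep the law of $Z$, draw $D$ uniformly and independently, and let $Y$ be that maximizer. Scaling $(s^*,b^*)$ again drives the risk to zero. An original atom with $Z=j$ had mass $P(Z=j)/k_j\le P(Z=j)/2$, and now has mass $P(Z=j)/K$. Thus we may take $\eta=2/K$. ∎

### C.2 Proof of Corollary 7

For the lower bound, take the supporting matrix $b^*$, the oriented cycles and the positive multipliers from Theorem 4(c). A small perturbation makes $b^*$ generic and keeps these cycles supported. Any generic integer matrix $x$ with the same optimal matchings has $c_j(x)\ge1$. By (8),

$$4\max_{d,y}|x_{dy}|\ge\|x\|\ge\sum_j\mu_j\ge\Lambda/m.$$

For the upper bound, perturb a generic $b$ so that no cycle vanishes, keeping its optimal matchings. The polyhedron

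$$\{x\in X:\ c(x)\ge1\text{ whenever }c(b)>0\}$$

is nonempty and contains no line. Take a vertex, and multiply it by the absolute determinant of its defining system. As in Appendix A.2, the result is an integer matrix with entries of absolute value at most $N(2m)^{(N-1)/2}$. Every cycle has the same sign at this matrix as at $b$.

A matching is the unique optimum on its rows and columns exactly when every cycle whose $M^+$ it contains is positive. Hence all optimal matchings are preserved. ∎

### C.3 Proof of Theorem 8

**Prior-aware head.** For one example, the gradient of the log-loss with respect to $b$ has a single nonzero row, with entries in $[-1,1]$. Its seminorm is at most $2$, and so is that of a minibatch average. A local step therefore satisfies

$$\|b^+\|\le(1-\gamma\lambda)\|b\|+2\gamma.$$

Averaging cannot increase the largest seminorm. All the listed parameters thus have $\|b\|\le2\min\{\gamma ET,1/\lambda\}$. Theorem 4(b) and the tangent bound $\phi(t)\ge\log2-t/2$ give (3).

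**Domain-aware head.** We use the standard self-bounding argument for smooth losses (Srebro et al., 2010). Let $a:=\log(ET)$. Define $\theta^\circ$ by setting $(W_d)_{yj}=a$ for every atom $(j,d,y)$, and all other coordinates to zero. Then $\|\theta^\circ\|_2^2\le4Ka^2$. Every regularized minibatch loss $f$ satisfies

$$f(\theta^\circ)\le\delta:=2e^{-a}+2\lambda Ka^2.$$

The softmax Hessian has operator norm at most $\frac12$, and $\|(z,1)\|_2^2=2$. So $f$ is convex, nonnegative and $(1+\lambda)$-smooth, which gives $\|\nabla f\|_2^2\le2(1+\lambda)f$. With $\gamma(1+\lambda)\le\frac12$, each local step satisfies

$$\|\theta^+-\theta^\circ\|_2^2\le\|\theta-\theta^\circ\|_2^2-\gamma f(\theta)+2\gamma\delta.$$

Sum over a client's $E$ steps, keeping only the first negative term, which is evaluated at the server iterate. Average over clients, use convexity of the squared norm, and take expectations. This gives

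$$\mathbb E\|\theta_{t+1}-\theta^\circ\|_2^2\le\mathbb E\|\theta_t-\theta^\circ\|_2^2-\gamma\,\mathbb ER_{\log}(h_{{\rm Dom},\theta_t})+2\gamma E\delta.$$

Summing over $t<T$ and using convexity of the risk yields

$$\mathbb ER_{\log}(h_{{\rm Dom},\bar\theta})\le\frac{4Ka^2}{\gamma T}+2E\delta.$$

Since $2E\delta=4/T+4\lambda EKa^2$, this is (4). ∎
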